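\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\rho}{\varrho}
\newcommand{\eps}{\varepsilon}
\newcommand{\Qset}{\mathbb{Q}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\Win}{\mathit{Win}}
\newcommand{\Safe}{\mathit{Safe}}
\newcommand{\Val}{\mathit{Val}}
\newcommand{\WR}{\mathbf{W}}
\newcommand{\rmax}{r_{\max}}
\newcommand{\startpara}[1]{\par\medskip\noindent\textbf{#1.}}

\title{A Short Proof of the Approximation Theorem for\\
Solvency Markov Decision Processes with Interest}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a solvency Markov decision process with interest, each step multiplies an
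investor's wealth by a rate $\rho>1$ and adds a gain of absolute value at most
$\rmax$. Br\'azdil, Chen, Forejt, Novotn\'y and Simaitis showed that the
least initial wealth needed to avoid bankruptcy with a given probability
$p>0$ can be approximated up to an absolute error $\eps$, together with a
suitable strategy, in time polynomial in the input length, $\rmax$,
$1/(\rho-1)$ and $1/\eps$.

We give a short proof of this theorem. The wealth is rounded to a fixed grid,
as in known constructions for discounted-sum automata. Two one-step
inductions show that the resulting finite safety problem lies between the
original problem and the one with $\eps$ more initial wealth. The proof needs
no time horizon, no unfolding, no discounted sums and no estimate of
accumulated error. We also give a short proof of the accompanying
NP-hardness result.
\end{abstract}

\section{Introduction}

A Markov decision process (MDP) describes a controller who repeatedly chooses
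an action and then observes a random change of state. In the \emph{solvency
MDPs} of Br\'azdil et al.~\cite{BCFNS}, the controller is an investor. Each
action brings a gain or a loss, and both savings and debts bear interest. The
investor is bankrupt if the wealth is unbounded from below.

The basic quantity is $\WR(s,p)$, the infimum of the initial wealths for which
the optimal probability of avoiding bankruptcy from state $s$ is at least $p$.
There are two obstacles to computing it. Infinitely many wealths may be
reachable inside a bounded interval, and the optimal probability may be a
discontinuous function of the initial wealth.

The main theorem of~\cite{BCFNS} overcomes both. An investor who may add
$\eps$ to the initial wealth can compute, in exponential time, a strategy that
does at least as well as any strategy does without the addition. Consequently
$\WR(s,p)$ can be approximated in exponential time.

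The original proof first bounds the relevant wealths by linear programs and
uses Blackwell determinacy to restrict to deterministic strategies. It derives
a time horizon from a contracting Bellman operator on an uncountable-dimensional
space. It then unfolds the MDP up to that horizon with rounded wealths, bounds
the growth of the rounding error, and translates strategies in both
directions. Finally it locates $\WR(s,p)$ by bisection.

\startpara{Contribution}
We replace these steps by one observation: \emph{the interest on a fixed
reserve pays for rounding forever}. Suppose that the investor keeps a ledger
in which the wealth is rounded up, after every step, to a multiple of
$\lambda$. Each rounding overstates the wealth by at most $\lambda$. A reserve
of $\lambda/(\rho-1)$ earns exactly $\lambda$ per step, so it covers the
overstatement and never shrinks. There is thus no accumulated error to bound,
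and no reason to stop at a horizon. It remains to keep the ledger above a
fixed debt limit, which is a safety problem in a finite MDP.

\begin{itemize}
\item We prove both approximation results of~\cite[Section~4.1]{BCFNS}
(Theorems~\ref{thm:main} and~\ref{thm:approx}), for all rational rates
$\rho>1$, all rational gains and all randomised history-dependent strategies.
The running time is polynomial in the input length, $\rmax$, $1/(\rho-1)$ and
$1/\eps$, where $\rmax$ is the largest absolute gain.
\item The proof consists of one lemma about individual runs and the textbook
algorithm for reachability in finite MDPs, which~\cite{BCFNS} uses too. One
call of that algorithm serves all states, initial wealths and probability
bounds.
\item For completeness we derive the lower bounds
of~\cite[Section~4.2]{BCFNS} by a short reduction from Partition
(Theorem~\ref{thm:hard}).
\end{itemize}

Section~\ref{sec:prelims} fixes the notation and Section~\ref{sec:quant}
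contains the complete proofs. The appendix has three supplements on which the
proofs do not depend.

\startpara{Related work}
Avoiding bankruptcy is equivalent to meeting a threshold on the discounted
total reward~\cite{BCFNS}, an objective studied earlier by White~\cite{White},
among others. The simplest earlier treatment of its approximation in MDPs that
we know of is by Randour, Raskin and Sankur~\cite[Section~7.2]{RRS}, who solve
a more general, multi-dimensional gap problem. They obtain the horizon
directly from the tail of the discounted sum. They still build a rounded
unfolding, and must control both a truncation error and a cumulative rounding
error. The recent work~\cite{LY} also truncates and rounds. None of these
steps occurs in our proof.

The rounded ledger is not a new construction. Boker and Henzinger~\cite{BH}
introduced \emph{gap rounding} as an alternative to unfolding for
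discounted-sum automata. Closest to us are the approximate comparator automata
of Bansal~\cite{Bansal} and of Bansal, Kavraki, Vardi and Wells~\cite{BKVW}.
The latter paper treats integer weights and rates $1+2^{-k}$, and applies the
automata to non-stochastic games. Our ledger is essentially their automaton,
with the same order of grid step and of size. Their analysis defines an
approximate discounted sum as a limit of rescaled rounded values, compares it
with the true sum, and then characterises its sign by finite prefixes.

Muni et al.~\cite{Muni} use the product of an MDP with such a grid to optimise
conditional value-at-risk, for all risk levels at once. Their analysis uses a
contraction and a Lipschitz value function, whereas the value function here
may be discontinuous. Bertrand et al.\ use gap-tracking automata to sort
discounted sums into intervals~\cite{Categorizer} and to compute the
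probability of an exact target sum~\cite{STDS}.

What we add is the direct analysis in Lemma~\ref{lem:sandwich}, and the
observation that this lemma yields the whole approximation theorem
of~\cite{BCFNS}.

\section{Preliminaries}
\label{sec:prelims}

All numbers in inputs and outputs are rational and are written as fractions of
binary integers.

\begin{definition}[MDP]
A finite \emph{MDP} $(S,A,T)$ has finite sets $S$ of states and $A$ of
actions. Each state $s$ has a nonempty set $A(s)\subseteq A$ of available
actions, and $T(s,a)$ is a probability distribution on $S$ for each
$a\in A(s)$.
\end{definition}

A \emph{run} is a sequence $s_0a_1s_1a_2\dots$ with $a_{n+1}\in A(s_n)$ and
$T(s_n,a_{n+1})(s_{n+1})>0$ for all $n$. Its prefixes that end in a state are
\emph{histories}. A \emph{strategy} maps each history to a distribution on the
actions available at its end. A strategy $\sigma$ and an initial state $s$
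induce the usual probability measure $\Prb^\sigma_s$ on runs.

We use one standard result, usually stated for the complementary problem of
minimising a reachability probability; see~\cite[Section~10.6.1]{BK}
and~\cite{FKNP}.

\begin{fact}\label{fact:safety}
Let $Z$ be a set of states of a finite MDP with rational transition
probabilities. The supremum, over all strategies, of the probability of never
visiting $Z$ is rational for each initial state. One deterministic strategy,
depending only on the current state, attains it from all initial states. These
values and such a strategy can be computed in polynomial time.
\end{fact}

\begin{definition}[Solvency MDP]
A \emph{solvency MDP} $M=(S,A,T,F,\rho)$ is a finite MDP together with a
\emph{gain} $F(s,a)\in\Qset$ for each $s\in S$ and $a\in A(s)$, and a rational
\emph{interest rate} $\rho>1$. We write $\rmax=\max_{s,a}|F(s,a)|$. If every
state has just one available action, $M$ is a \emph{solvency Markov chain}.
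\end{definition}

\startpara{Objectives}
Along a run $s_0a_1s_1\dots$ put $f_n=F(s_n,a_{n+1})$. The \emph{wealth}
started at $x\in\Qset$ is the sequence
\[
 x_0=x,\qquad x_{n+1}=\rho x_n+f_n .
\]
Let $\Win(x)$ be the set of runs on which $\liminf_n x_n>-\infty$. A strategy
$\sigma$ is \emph{$p$-winning from $(s,x)$} if $\Prb^\sigma_s(\Win(x))\ge p$.
Define
\[
 \Val(s,x)=\sup_\sigma\Prb^\sigma_s(\Win(x)),\qquad
 \WR(s,p)=\inf\{x\mid \Val(s,x)\ge p\}.
\]
Since $\WR(s,0)=-\infty$, there is nothing to compute for $p=0$.

\begin{remark}\label{rem:labels}
Suppose that we attach to the states a label that has a fixed initial value,
is updated deterministically, and affects neither the available actions nor
the transition probabilities. Erasing the labels is then a bijection on the
histories from a given initial state. It therefore identifies the runs and the
strategies of the two models, and preserves probabilities. Taking the wealth
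as the label shows that our definitions agree with those of~\cite{BCFNS}.
\end{remark}

\section{Quantitative Case}
\label{sec:quant}

\subsection{Approximation Algorithms}

For a solvency MDP $M$ and $\eps>0$ let
\[
 N(\eps)=\frac{2\rho\,\rmax}{(\rho-1)^2\,\eps}+3 .
\]

\begin{theorem}\label{thm:main}
Given a solvency MDP $M$, a state $s$, a wealth $x$ and $\eps>0$, one can
compute a rational number $v$ and a strategy $\sigma$ such that
\begin{enumerate}
\item $\Val(s,x)\le v$, and
\item $\sigma$ is $v$-winning from $(s,x+\eps)$.
\end{enumerate}
The running time is polynomial in the input length and $N(\eps)$. The strategy
is deterministic and has at most $N(\eps)$ memory states.
\end{theorem}

\begin{theorem}\label{thm:approx}
Given a solvency MDP $M$, a state $s$, $p\in(0,1]$ and $\eps>0$, one can
compute a rational number $w$ with $|w-\WR(s,p)|\le\eps$ and a strategy that
is $p$-winning from $(s,w+\eps)$. The running time is polynomial in the input
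length and $N(\eps)$.
\end{theorem}

The time is thus exponential only in $\log\rmax$, $\log(1/(\rho-1))$ and
$\log(1/\eps)$. This is the bound announced in the introduction
of~\cite{BCFNS} and obtained in its complexity analysis. The theorem
statements there merge the first two parameters into $\log K$, where
$K=\rmax/(\rho-1)$. For $\rmax\ge1$ our bound has that form too, since then
$N(\eps)\le 2K(K+1)/\eps+3$. For arbitrarily small gains, no algorithm for
Theorem~\ref{thm:main} can avoid a separate dependence on $1/(\rho-1)$; see
Appendix~\ref{app:rate}.

Both theorems come from the same finite MDP. Fix $M$ and $\eps$, and put
\[
 \lambda=\eps-\eps/\rho .
\]
In the terms of the introduction, $\eps/\rho$ is the reserve and $\lambda$ is
the interest it earns. Let $B$ be the least integer multiple of $\lambda$ for
which $\eta=(\rho-1)B-\rmax$ is positive. Then $B>0$, and every gain $f$
satisfies
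\begin{equation}\label{eq:drift}
 \rho z+f\ge z\quad\text{if } z\ge B,
 \qquad\qquad
 \rho z+f\le z-\eta\quad\text{if } z\le -B .
\end{equation}
Let $G=\{-B,-B+\lambda,\dots,B\}$. As $B\le\rmax/(\rho-1)+\lambda$, we have
$|G|=2B/\lambda+1\le N(\eps)$. Write $[z]$ for the least element of $G$ that
is at least $\min(z,B)$. If $[z]\ne-B$, then $[z]-\lambda$ lies in $G$ and so
is less than $z$. Hence
\begin{equation}\label{eq:round}
 z+\eps\ \ge\ [z]+\eps/\rho\qquad\text{whenever } [z]\ne-B .
\end{equation}

\begin{definition}[Ledger]
Along a run with gains $f_0,f_1,\dots$, the \emph{ledger} started at $y\in G$
is the sequence
\[
 y_0=y,\qquad y_{n+1}=[\rho y_n+f_n].
\]
Let $\Safe(y)$ be the set of runs on which $y_n\neq-B$ for all $n\ge0$.
\end{definition}

\begin{lemma}\label{lem:sandwich}
For every $x\in\Qset$ we have
$\Win(x)\subseteq\Safe([x])\subseteq\Win(x+\eps)$.
\end{lemma}

\begin{proof}
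Fix a run. Let $x_n$ and $x'_n$ be the wealths started at $x$ and at $x+\eps$,
and let $y_n$ be the ledger started at $[x]$.

For the first inclusion we show that $y_n\ge\min(x_n,B)$ for all $n$. This
holds for $n=0$ by definition. If it holds for $n$, then, as $\rho B+f_n\ge B$
by~\eqref{eq:drift},
\[
 y_{n+1}\ \ge\ \min(\rho y_n+f_n,\,B)
 \ \ge\ \min(\rho x_n+f_n,\ \rho B+f_n,\ B)\ =\ \min(x_{n+1},B).
\]
So if some $y_n$ equals $-B$, then $x_n\le-B$. By~\eqref{eq:drift} the wealth
then falls by at least $\eta$ in every later step, and the run is not in
$\Win(x)$.

For the second inclusion, suppose that no $y_n$ equals $-B$. We show that
$x'_n\ge y_n+\eps/\rho$ for all $n$. For $n=0$ this is~\eqref{eq:round} with
$z=x$. If it holds for $n$, then~\eqref{eq:round} with $z=\rho y_n+f_n$ gives
\[
 x'_{n+1}\ =\ \rho x'_n+f_n\ \ge\ \rho y_n+f_n+\eps\ \ge\ y_{n+1}+\eps/\rho .
\]
Thus $x'_n>-B$ for all $n$, and the run is in $\Win(x+\eps)$.
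\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $M_G$ be the MDP on $S\times G$ in which an action $a\in A(s)$ leads from
$(s,y)$ to $(t,[\rho y+F(s,a)])$ with probability $T(s,a)(t)$. By
Fact~\ref{fact:safety}, compute the maximal probabilities $u(s,y)$ of never
visiting $S\times\{-B\}$, and an optimal strategy $\pi\colon S\times G\to A$.
For $y\in G$, let $\sigma_y$ be the strategy of $M$ that remembers the ledger
started at $y$ and plays $\pi(s_n,y_n)$.

The MDP $M_G$ is $M$ labelled with the ledger, so Remark~\ref{rem:labels}
gives
\[
 u(s,y)=\sup_\tau\Prb^\tau_s(\Safe(y))=\Prb^{\sigma_y}_s(\Safe(y)),
\]
where $\tau$ ranges over all strategies of $M$. With
Lemma~\ref{lem:sandwich} we obtain, for all $s$ and $x$,
\begin{equation}\label{eq:sandwich}
 \Val(s,x)\ \le\ u(s,[x])\ \le\ \Prb^{\sigma_{[x]}}_s(\Win(x+\eps)).
\end{equation}
Return $v=u(s,[x])$ and $\sigma=\sigma_{[x]}$, whose memory is $G$.

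The MDP $M_G$ has at most $|S|\cdot N(\eps)$ states, and its probabilities are
copied from $M$. Each successor is found by a constant number of arithmetic
operations on numbers of polynomial length. This gives the time bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
Compute $u$ as above. We have $u(s,-B)=0$. Also $u(s,B)=1$, since
by~\eqref{eq:drift} a ledger started at $B$ stays there. So there is a least
$w\in G$ with $u(s,w)\ge p$, and $w-\lambda\in G$.

By~\eqref{eq:sandwich}, $\sigma_w$ is $p$-winning from $(s,w+\eps)$, and hence
$\WR(s,p)\le w+\eps$. If $x\le w-\lambda$, then $[x]<w$,
and~\eqref{eq:sandwich} gives $\Val(s,x)\le u(s,[x])<p$. Hence
$\WR(s,p)\ge w-\lambda\ge w-\eps$. Return $w$ and $\sigma_w$.
\end{proof}

\subsection{Lower Bounds}

The lower bounds of~\cite{BCFNS} say that, unless P${}={}$NP, the exponential
cost cannot be confined to the precision alone, or to $\log(\rmax/(\rho-1))$
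alone. They are proved there by a reduction from Knapsack. The reduction below
encodes subset sums by coin tosses. This is a known device, and related
hardness results appear in~\cite{RRS,HK}.

\begin{theorem}\label{thm:hard}
Consider solvency Markov chains with $\rho=2$. Deciding whether
$\WR(s,p)\le0$ is NP-hard. Unless P${}={}$NP, no polynomial-time algorithm
approximates $\WR(s,p)$ up to a given absolute error $\eps$, even under either
one of the restrictions $\eps=1/3$ and $\rmax=1$.
\end{theorem}

\begin{proof}
The Partition problem asks whether given positive integers $c_1,\dots,c_n$
admit signs $e_i\in\{-1,1\}$ with $\sum_ie_ic_i=0$. It is
NP-complete~\cite{Karp}.

Take states $s$, $t$ and $(i,e)$ for $1\le i\le n$ and $e=\pm1$. From $s$ the
chain passes through $(1,e_1),\dots,(n,e_n)$, choosing each sign by a fair
coin, and then stays in $t$. The gain is $e\,2^{i+1}c_i$ in $(i,e)$ and $0$
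elsewhere. With $X=\sum_ie_ic_i$, the wealth started at $x$ equals
$2^{n+1}(x+X)$ on entering $t$, and it doubles from then on. Hence
$\Val(s,x)=\Prb(X\ge-x)$.

Put $p=\frac12+2^{-n-1}$. By symmetry,
$\Prb(X\ge0)=\frac12+\frac12\Prb(X=0)$. If the instance has a solution, then
$\Val(s,0)\ge p$ and $\WR(s,p)\le0$. Otherwise, as $X$ is an integer,
$\Val(s,x)\le\Prb(X\ge0)=\frac12$ for all $x<1$, and $\WR(s,p)\ge1$. An
approximation with error $1/3$ separates the two cases.

Dividing all gains by $R=\max_i2^{i+1}c_i$ makes $\rmax=1$ and divides
$\WR(s,p)$ by $R$. The error $1/(3R)$, which has polynomial length, then
separates the two cases.
\end{proof}

\section{Conclusions}

The approximation theorem for solvency MDPs follows from two invariants. The
ledger never falls below the true wealth capped at $B$. As long as the ledger
avoids the debt limit, an investor who started with $\eps$ more stays at least
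$\eps/\rho$ above it. Because the argument makes no use of discounted sums, it
also applies when savings and debts bear different rates, both greater than
$1$ (Appendix~\ref{app:rates}). Like the original theorem, it measures the
error in wealth. It does not approximate the probability $\Val(s,x)$ at a
fixed $x$.

\begin{thebibliography}{99}

\bibitem{BK}
C.~Baier and J.-P. Katoen.
\emph{Principles of Model Checking}. MIT Press, 2008.

\bibitem{Bansal}
S.~Bansal.
\emph{Automata-based Quantitative Verification}.
PhD thesis, Rice University, 2020. arXiv:2010.02055.

\bibitem{BKVW}
S.~Bansal, L.~Kavraki, M.~Y. Vardi, and A.~Wells.
Synthesis from satisficing and temporal goals.
In \emph{AAAI}, 2022. arXiv:2205.10464.

\bibitem{Categorizer}
N.~Bertrand, P.~Ghorpade, S.~Rajasekaran, S.~Rubin, and M.~Y. Vardi.
Categorizer automata for discounted-sum payoffs.
arXiv:2608.26763, 2026.

\bibitem{STDS}
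N.~Bertrand, P.~Ghorpade, S.~Rajasekaran, S.~Rubin, and M.~Y. Vardi.
The stochastic target discounted-sum problem.
arXiv:2609.03670, 2026.

\bibitem{BH}
U.~Boker and T.~A. Henzinger.
Exact and approximate determinization of discounted-sum automata.
\emph{Logical Methods in Computer Science}, 10(1), 2014. arXiv:1401.3957.

\bibitem{BCFNS}
T.~Br\'azdil, T.~Chen, V.~Forejt, P.~Novotn\'y, and A.~Simaitis.
Solvency Markov decision processes with interest.
In \emph{FSTTCS}, volume~24 of \emph{LIPIcs}, pages 487--499, 2013.
Full version: arXiv:1310.3119.

\bibitem{FKNP}
V.~Forejt, M.~Kwiatkowska, G.~Norman, and D.~Parker.
Automated verification techniques for probabilistic systems.
In \emph{SFM}, volume 6659 of \emph{LNCS}, pages 53--113, 2011.

\bibitem{HK}
C.~Haase and S.~Kiefer.
The odds of staying on budget.
In \emph{ICALP}, 2015. arXiv:1409.8228.

\bibitem{Karp}
R.~M. Karp.
Reducibility among combinatorial problems.
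In \emph{Complexity of Computer Computations}, pages 85--103. Plenum, 1972.

\bibitem{LY}
C.~Lu and H.~Yi.
Learning chance-constrained MDPs with Bellman distributional certificates.
arXiv:2609.30856, 2026.

\bibitem{Muni}
A.~Muni, V.~Taboga, E.~Derman, P.-L. Bacon, and E.~Delage.
Reward redistribution for CVaR MDPs using a Bellman operator on L-infinity.
arXiv:2602.03778, 2026.

\bibitem{RRS}
M.~Randour, J.-F. Raskin, and O.~Sankur.
Percentile queries in multi-dimensional Markov decision processes.
\emph{Formal Methods in System Design}, 50, 2017. arXiv:1410.4801.

\bibitem{White}
D.~J. White.
Minimizing a threshold probability in discounted Markov decision processes.
\emph{Journal of Mathematical Analysis and Applications}, 173, 1993.

\end{thebibliography}

\appendix
\bigskip
\begin{center}
{\Large\bfseries Technical Appendix}
\end{center}

\section{Supplements to Section~\ref{sec:quant}}

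\subsection{The Dependence on the Interest Rate}
\label{app:rate}

We show that the time in Theorem~\ref{thm:main} cannot be polynomial in the
input length, $\rmax/(\rho-1)$ and $1/\eps$ alone.

For an integer $m\ge1$ let $\rho=1+1/m$. Consider the chain in which state $s$
has gain $1/m$ and moves to $s$ or $t$ with probability $\frac12$ each, while
$t$ is absorbing with gain $0$. Here $\rmax/(\rho-1)=1$. A run that enters $t$
after exactly $k$ steps does so with wealth $\rho^k(x+1)-1$, and it is in
$\Win(x)$ exactly when this number is nonnegative.

Take $x=-\frac34$ and $\eps=\frac14$. Then $\Val(s,x)>0$. Winning from
$x+\eps$ requires $\rho^k\ge2$, and hence $k\ge m/2$. So every admissible
output satisfies $0<v\le2^{1-m/2}$. Its denominator has $\Omega(m)$ bits,
while the input has $O(\log m)$ bits.

\subsection{Doing without Fact~\ref{fact:safety}}

Fact~\ref{fact:safety} can be replaced by backward induction, at the price of
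adding a step counter to the strategy.

Let $h=|G|$, and use the notation of the proof of Lemma~\ref{lem:sandwich}.
Suppose only that $y_0,\dots,y_h$ differ from $-B$. The second induction gives
$x'_h>-B$. At time $h$, the wealth started at $x+2\eps$ exceeds $x'_h$ by
\[
 \rho^h\eps\ \ge\ h(\rho-1)\eps\ \ge\ h\lambda\ >\ 2B .
\]
It is therefore above $B$, and stays there by~\eqref{eq:drift}. So the event
that $y_0,\dots,y_h$ differ from $-B$ lies between $\Win(x)$ and
$\Win(x+2\eps)$.

By conditioning on the first step, the maximal probability of this event is
$u_h(s,[x])$, where $u_k(s,-B)=0$ for all $k$ and, for $y\ne-B$,
\[
 u_0(s,y)=1,\qquad
 u_{k+1}(s,y)=\max_{a\in A(s)}\sum_{t\in S}
 T(s,a)(t)\cdot u_k\bigl(t,[\rho y+F(s,a)]\bigr).
\]
The maximising actions attain it. If $D$ is a common denominator of the
transition probabilities, then $D^k$ is a common denominator of the values of
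$u_k$. The computation thus takes time polynomial in the input length and
$|G|$. The proofs of Theorems~\ref{thm:main} and~\ref{thm:approx} now apply
with the grid built for $\eps/2$ and with $u_h$ in place of $u$. Only the
memory bound changes.

\subsection{Different Rates for Savings and Debts}
\label{app:rates}

Let $\rho_+,\rho_->1$ be rational. In both the wealth and the ledger, replace
the update $\rho z+f$ by
\[
 \varphi_f(z)=\rho_+\max(z,0)+\rho_-\min(z,0)+f .
\]
Define $\lambda$, $B$, $\eta$ and $N(\eps)$ using $\rho=\min(\rho_+,\rho_-)$.
Then $\varphi_f(0)=f$, and $\varphi_f(z+d)\ge\varphi_f(z)+\rho d$ for all
$d\ge0$. It follows that $\varphi_f$ is increasing, that~\eqref{eq:drift}
holds with $\varphi_f(z)$ in place of $\rho z+f$, and that
$\varphi_f(y+\eps/\rho)\ge\varphi_f(y)+\eps$. The correctness proofs use no
other property of the update, and $\varphi_f$ is computable in polynomial
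time. So Theorems~\ref{thm:main} and~\ref{thm:approx} hold in this model as
well.

\end{document}
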